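\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Sk}{\mathrm{Sk}}
\newcommand{\Pe}{P_{\mathrm e}}

\title{Haplotype Assembly in One Pass:\\
The Read--Memory Tradeoff and Its Exact High-Noise Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the number of reads needed to assemble a haplotype of $n$ SNPs when
the decoder sees each read once and has $bn+o(n)$ bits of memory. Each read
covers two uniformly random sites, and each observed entry is flipped
independently with a fixed, known probability $p<1/2$. With unlimited memory,
exact recovery is known to have a sharp threshold $m^*=\Theta(n\ln n)$. Let
$\ell=2\log_2\frac1{1-2p}$. For every $p$ and every $b\ge1$, we prove that
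$\Theta((1+\ell/b)m^*)$ reads are necessary and sufficient in one pass, with
absolute constants. In the high-noise limit ($n\to\infty$, then $p\to1/2$) we
find the exact curve: for $b=\beta\ell$, the number of reads is asymptotic to
$m^*/(4\beta(1-\beta))$ if $\beta\le1/2$, and to $m^*$ if $\beta\ge1/2$. In
this limit, the least memory that attains $m^*$ is asymptotic to
$\log_2\frac1{1-2p}$ bits per SNP. For error-free reads, and for extremely
small $p$, the threshold $m^*$ is attained with $n+o(n)$ bits, essentially the
size of the answer. All upper bounds come from one algorithm that runs in
nearly linear time.
\end{abstract}

\section{Introduction}

A diploid organism carries two copies of each chromosome. The copies differ at
a sparse set of sites, called single nucleotide polymorphisms (SNPs), and the
list of variants on one copy is a haplotype. A sequencer returns short, noisy
reads and does not report which copy each read came from. Haplotype assembly
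must therefore link the SNPs together through reads that cover at least two of
them. Every site is read many times, so the data are much larger than the
haplotype they describe. It is natural to ask how much of the data a decoder
has to remember.

Si, Vikalo and Vishwanath~\cite{SVV} posed haplotype assembly as a decoding
problem in which each read covers two uniformly random sites out of $n$. Their
main theorems state that $\Omega(n)$ reads are necessary and $\Theta(n\ln n)$
are sufficient, with or without errors. The logarithmic gap has since been
closed. Abbe, Bandeira, Bracher and Singer~\cite{ABBS} found the sharp
threshold in the high-noise limit, and Hajek, Wu and Xu~\cite{HWX} found it for
every error rate. Kamath, \c{S}a\c{s}o\u{g}lu and Tse~\cite{KST} treated
bounded insert sizes. Chen, Kamath, Suh and Tse~\cite{CKST} attained the
threshold in nearly linear time, also for several layouts with locality. The
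algorithms for uniform reads in these papers work on the stored data, which
occupy $\Theta(n\ln^2n)$ bits.

Inference with limited memory has a long history; see the survey~\cite{BOS}.
Two works are closest to ours. Yun, Lelarge and Prouti\`ere~\cite{YLP} cluster
a block model in linear memory when the average degree is $\omega(\ln n)$ and
whole columns of the adjacency matrix arrive in a stream. Braverman, Garg and
Woodruff~\cite{BGW} show that computing the majority of $N$ random bits in one
pass takes $\Omega(\log N)$ bits, and they prove a direct sum theorem for many
copies of this problem. We know of no earlier work that determines how the
number of reads for exact recovery depends jointly on memory and noise.

In this paper we strengthen the necessary and the sufficient conditions
of~\cite{SVV} in this direction, keeping their read model. Let $m^*$ be the
sharp threshold with unlimited memory, let $p$ be the fixed error rate, and put
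$\ell=2\log_2\frac1{1-2p}$. A one-pass decoder with $b\ge1$ bits per SNP needs
$\Theta((1+\ell/b)m^*)$ reads. If $p\to1/2$ and $b\to\infty$ after
$n\to\infty$, it needs $(1+o(1))f(b/\ell)\,m^*$ reads, where
\begin{equation}\label{eq:f}
f(\eta)=\begin{cases}\dfrac1{4\eta(1-\eta)},&0<\eta\le1/2,\\[2mm]
1,&\eta\ge1/2.\end{cases}
\end{equation}
The curve has the following explanation. At high noise, following one SNP
without losing information costs about $\ell$ bits, so a typical SNP can be
followed for a fraction $b/\ell$ of the time. The few SNPs that look suspicious
can be followed all the time at negligible cost. Following a typical SNP for
half of the time turns out to be enough to reach $m^*$.

Our lower bound builds on the idea from~\cite{BGW} that information costs at
different time scales add up. We obtain this cost with its sharp constant and
combine it with a two-stage change of measure. The algorithm follows the
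estimate-then-refine plan of~\cite{CKST}, and it uses Page's cumulative sum
test~\cite{Page}, syndrome coding with side information~\cite{Wyner}, and
Golomb codes~\cite{Golomb}.

Section~II sets up the model. Section~III treats error-free and nearly
error-free reads and introduces the algorithm. Section~IV proves the tradeoff
for general error rates, and Section~V concludes.

\section{Problem Formulation}

The haplotype $\bm h$ is uniform on $\{+1,-1\}^n$, and the other chromosome
carries $-\bm h$. The $m$ reads are independent given $\bm h$. Read $i$ chooses
a uniform pair of sites $e_i=\{u,v\}$ and a uniform sign $c_i$. It reports
$e_i$ and the entries $c_ih_u$ and $c_ih_v$, each flipped independently with
probability $p\in[0,1/2)$. The product of the two reported entries is
\[
y_i=h_uh_vz_i,\qquad z_i\in\{+1,-1\},\qquad \E z_i=\delta:=(1-2p)^2 .
\]
The first reported entry is a fair coin independent of $(\bm h,e_i,y_i)$, so we
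identify the read with $(e_i,y_i)$. The two chromosomes play symmetric roles,
and the probability of error of an estimate is
$\Pe=\Pr\{\hat{\bm h}\ne\pm\bm h\}$. Define
\[
D=1-\sqrt{1-\delta^2},\qquad m^*=\frac{n\ln n}{2D},\qquad
\ell=\log_2\frac1\delta .
\]

We use one known result on this model.
\begin{quote}
\emph{For fixed $p$ and $\epsilon>0$, no decoder has $\Pe\to0$ with
$m\le(1-\epsilon)m^*$ reads.}
\end{quote}
For $p>0$ this is the converse part of~\cite[Theorem~1]{CKST} for the complete
graph; see also~\cite{HWX}. It is stated there for a Poisson number of reads
and the worst $\bm h$. Discarding surplus reads and multiplying $\bm h$ by
random signs gives the form above. For $p=0$ it holds because some site is left
uncovered with high probability.

A \emph{one-pass decoder with $s$ bits} has a state $M_i\in\{0,1\}^s$ that is
computed from $M_{i-1}$ and read $i$. Its estimate is computed from $M_m$. The
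decoder knows $n$ and $p$. Our lower bounds allow arbitrary update functions
that depend on $i$ and on a free random string. Our algorithm uses only fresh
coin flips, and all of its workspace counts toward $s$.

Let $\rho(p,b)$ be the infimum of all $r$ such that one-pass decoders with
$bn+o(n)$ bits and at most $rm^*$ reads achieve $\Pe\to0$. We set
$\rho(p,b)=\infty$ if there is no such $r$. The result quoted above says that
$\rho(p,b)\ge1$. Let
\[
b^*(p)=\inf\{b:\rho(p,b)=1\}.
\]
The parameters $p$ and $b$ are fixed as $n\to\infty$, and limits in $p$ are
taken afterwards. Entropies and divergences are in nats.

\section{Error-free Case}

Without errors, the lower bounds on reads and on memory can be met together,
each with its sharp constant. The proof also tolerates a very small error rate.

\begin{theorem}\label{thm:low}
For every $p$, we have $\rho(p,b)=\infty$ when $b<1$. If $0\le p\le10^{-20}$,
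then $\rho(p,1)=1$. That is, for every $\epsilon>0$, a one-pass decoder with
$n+o(n)$ bits recovers $\pm\bm h$ with high probability from
$(1+\epsilon)m^*$ reads.
\end{theorem}

\subsection{Necessary Condition for Recovery}

Once its random string is fixed, a decoder with $s$ bits has at most $2^s$
outputs. Hence $1-\Pe\le2^{s+1-n}$, which tends to zero if $b<1$. The bound
$\rho\ge1$ was recalled in Section~II.

\subsection{Sufficient Condition for Recovery}

We analyze the algorithm for an arbitrary fixed $p\in(0,1/2)$, because
Section~IV uses it again. Write $\Lambda=\ln n$,
$a=\operatorname{artanh}\delta$, and
\[
\Gamma(\lambda)=1-\cosh\lambda+\delta\sinh\lambda
=1-\frac{\cosh(\lambda-a)}{\cosh a}.
\]
Then $\Gamma>0$ on $(0,2a)$ and $\Gamma(a)=D$. Comparing power series gives
$\cosh a-\cosh(xa)\ge(1-x^2)(\cosh a-1)$ for $|x|\le1$, and therefore
\begin{equation}\label{eq:Gamma}
\Gamma(2a\alpha)\ge4\alpha(1-\alpha)D,\qquad 0\le\alpha\le1 .
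\end{equation}

\subsubsection{Time and Votes}
The decoder schedules its actions at polylogarithmically many fixed times. In
an interval of duration $t$ it draws a Poisson number with mean $t(n-1)/2$ and
processes that many reads. Each draw can be made within total variation $1/n$
using polylogarithmic space. We may therefore assume that each pair of sites
receives reads as an independent Poisson process of rate $1/n$. A run of
duration $T=\Theta(\Lambda)$ uses $(1+o(1))nT/2$ reads with high probability,
and no SNP is covered more than $\Lambda^2$ times. The decoder gives up if it
exceeds its budget of reads or memory.

Suppose a set $\mathcal A$ carries labels $g_u\in\{+1,-1\}$. Its
\emph{overlap} is $q=|\mathcal A|^{-1}\sum_{u\in\mathcal A}g_uh_u$. A read
$(\{u,v\},y)$ with $u\in\mathcal A$ and $v\notin\mathcal A$ gives $v$ the
\emph{vote} $yg_u$. Let $\Sk(\mu,x)$ be the law of a sum of Poisson$(\mu)$
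independent signs of mean $x$. During time $t$, the number of correct votes for
$v$ minus the number of incorrect ones has law
$\Sk(t|\mathcal A|/n,\delta q)$. For $X\sim\Sk(\mu,x)$ with $0\le x<1$,
\begin{equation}\label{eq:mgf}
\E e^{-\lambda X}=e^{-\mu(1-\cosh\lambda+x\sinh\lambda)},\qquad
\Pr\{X\le0\}\le e^{-\mu x^2/2}.
\end{equation}
The second bound follows from the first at $\lambda=\operatorname{artanh}x$.

\subsubsection{Drafts}
Split the SNPs into \emph{buckets} of between $B$ and $2B$ consecutive sites,
where $B=\lceil\Lambda^6\rceil$. After the initial phase described below, a SNP
accepts votes only from outside its own bucket. The vote processes of the SNPs
in one bucket are then independent. A \emph{draft} is a vector that differs
from $\bm h$ in fewer than $d=\lceil3\Lambda\rceil$ places in every bucket.

\begin{lemma}\label{lem:draft}
There is an initial phase of duration $O(\Lambda^{0.9})$ after which, with
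probability $1-o(1)$, the following holds for one of $\pm\bm h$, which we
rename $\bm h$. At any later time, a procedure of duration $O(\Lambda^{0.3})$
can be run on fresh reads. It emits, bucket by bucket, a vector that is a draft
with probability at least $1-n^{-2}$. The initial phase and the procedure each
use $o(n)$ bits and $n\,\mathrm{polylog}\,n$ operations.
\end{lemma}

The proof is in Appendix~\ref{app:draft}. The lemma lets us keep a draft
$\bm g$ without storing it. For each bucket, store the syndrome of $\bm g$ in a
shortened binary BCH code that corrects $2d$ errors. This takes $O(d\log B)$
bits per bucket, so $o(n)$ bits in total, and the code is decodable in time
polynomial in $B$~\cite{MS}. Any other draft is within distance $2d$ of $\bm g$
in each bucket. A fresh draft and the syndromes therefore regenerate $\bm g$
exactly. We call this \emph{reloading}. During a reload the decoder retains
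only the buckets that it needs.

\subsubsection{Screen-and-Store Decoding}
The parameters are $\phi\in(0,1]$, a rational $\psi=k'/k\in(0,1]$, a tick rate
$\gamma>0$, a number $\eta_0\in(0,1/2)$, and $\epsilon>0$. Put
\[
\theta=4D\eta_0(1-\eta_0),\qquad \tau=\sqrt\Lambda,\qquad
J=\lceil(1+\epsilon)\Lambda/(\theta\tau)\rceil .
\]
Fix a union of buckets $\mathcal A$ of size $(\phi+o(1))n$. Also divide the
buckets into $k$ parts of $(1+o(1))n/k$ SNPs each. The algorithm is as follows.
\begin{enumerate}
\item Run the initial phase, generate a draft $\bm g$, and keep its syndromes.
\item Perform $J$ rounds. A round consists of $k$ tests of duration $\tau/k$
each. The \emph{targets} of test $i$ are the SNPs in parts $i,\dots,i+k'-1$
modulo $k$. Before each test, reload $\bm g$ on $\mathcal A$ and on the
targets.
\item During a test, each target $v$ receives votes from $\mathcal A$ and has a
counter $Y_v$ that starts at zero. A vote against $g_v$ adds one. A vote for
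$g_v$ subtracts one, unless $Y_v=0$. After every $1/\gamma$ time units, a
\emph{tick} adds one to all counters. If $Y_v\ge\Lambda^{0.1}$ at the end of
the test, \emph{flag} $v$.
\item If $v$ is first flagged in round $j$, record $(v,j)$. Store every read
that covers $v$ during the tests of rounds $j+1,\dots,J$.
\item Reload all of $\bm g$. For each record $(v,j)$, turn the stored reads
into votes from all SNPs outside the bucket of $v$. Let $Z_v$ be the number of
votes against $g_v$ minus the number for it. Output $\bm g$ with $g_v$ reversed
exactly when $2a(1-\eta_0)Z_v\ge\theta j\tau$.
\end{enumerate}

\begin{lemma}\label{lem:alg}
Let $0<p<1/2$, let $\phi,\psi\in(0,1]$ with $\psi$ rational, and let
$0<\lambda<2a$. Put $\nu=1/(1-e^{-\lambda})$. If
\[
b\ge1\quad\text{and}\quad b\ge\min\{1,\phi+\psi\}+\psi(2+\log_2\nu),
\]
then
\[
\rho(p,b)\le f(\eta),\qquad\text{where}\quad
\eta=\phi\psi\,\frac{a\,\Gamma(\lambda)}{2D\lambda}.
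\]
The decoder uses $n\,\mathrm{polylog}\,n$ operations.
\end{lemma}

\begin{proof}
Fix $0<\eta_0<\min\{\eta,1/2\}$ and put $\kappa=4D\eta_0$. Since
$4D\eta=2a\psi\phi\Gamma(\lambda)/\lambda$, we can choose $\gamma$ and
$\lambda_1\in(0,2a)$ with
\[
\lambda\gamma<\phi\Gamma(\lambda),\qquad \psi\gamma\lambda_1>\kappa .
\]
There are $O(\sqrt\Lambda)$ reloads, so all of them succeed with high
probability. We condition on the draft $\bm g$ and analyze the run in which
every reload returns $\bm g$ and no budget is enforced. Call $v$ \emph{right}
if $g_v=h_v$, and \emph{wrong} otherwise. Every union of buckets has overlap
$1-o(1)$.

\emph{Counters.} Let $X(t',t]$ be the number of correct votes minus the number
of incorrect votes that a target $v$ receives in $(t',t]$, with time measured
from the start of the test. By \eqref{eq:mgf}, for each fixed $\lambda'$,
\[
\E e^{-\lambda'X(t',t]}=e^{-(t-t')(\phi\Gamma(\lambda')+o(1))},
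\]
uniformly in $v$. If $v$ is right, then
$Y_v(t)\le1+\sup_{t'\le t}\{\gamma(t-t')-X(t',t]\}$. The exponential of
$\lambda$ times the expression in braces is a supermartingale as $t'$ decreases
from $t$. The maximal inequality gives
\begin{equation}\label{eq:tail}
\Pr\{Y_v(t)\ge x\}\le e^{-\lambda(x-1)} .
\end{equation}
If $v$ is wrong, then $Y_v(t)\ge\gamma t-1+X(0,t]$. Since
$\Gamma(\lambda_1)>0$, this gives
$\Pr\{Y_v(t)<x\}\le e^{\lambda_1(x+1-\gamma t)}$. Each SNP is a target in $k'$
independent tests per round. For large $n$, a wrong SNP therefore escapes
flagging in a given round with probability at most
\begin{equation}\label{eq:miss}
\exp\{k'\lambda_1(\Lambda^{0.1}+1)-\psi\gamma\lambda_1\tau\}\le e^{-\kappa\tau}.
\end{equation}

\emph{Probability of error.} Put $\alpha=1-\eta_0$, so that
$\theta=\alpha\kappa$. By \eqref{eq:Gamma}, both $\Gamma(2a\alpha)$ and
$\Gamma(2a(1-\alpha))$ are at least $\theta$. Suppose $v$ is first flagged in
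round $j$. Its stored reads are independent of this event and give a vote
balance $X\sim\Sk((1-o(1))(J-j)\tau,\delta-o(1))$.

If $v$ is right, then $Z_v=-X$. The Chernoff bound with parameter $2a\alpha$
shows that $g_v$ is reversed with probability at most
\[
e^{-\theta j\tau}\,e^{-\theta(J-j)\tau+o(\Lambda)}=e^{-\theta J\tau+o(\Lambda)}.
\]
If $v$ is wrong, then $Z_v=X$. Use \eqref{eq:miss} and the Chernoff bound with
parameter $2a(1-\alpha)$. The probability that $v$ is first flagged in round
$j$ and is then left unchanged is at most
\[
e^{-\kappa(j-1)\tau}\,e^{(1-\alpha)\kappa j\tau}\,
e^{-\theta(J-j)\tau+o(\Lambda)}=e^{-\theta J\tau+o(\Lambda)} .
\]
A wrong SNP is never flagged with probability at most
$e^{-\kappa J\tau}\le e^{-\theta J\tau}$. Summing over $j$ and $v$ bounds the
probability of any error by $(J+1)n^{-\epsilon+o(1)}\to0$.

\emph{Memory.} There are $O(n\Lambda^{-5})$ wrong SNPs. By \eqref{eq:tail} and
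Markov's inequality, at most $n\Lambda^{-5}$ right SNPs are flagged with high
probability. The records and stored reads therefore occupy $O(n\Lambda^{-2})$
bits.

Consider a bucket of $B'$ targets. At a fixed time, \eqref{eq:tail} shows that
the counters of its right SNPs are dominated by independent geometric variables
of mean $\nu$. Their sum exceeds $\nu B'+B^{2/3}$ with probability
$e^{-\Omega(B^{1/3})}=e^{-\Omega(\Lambda^2)}$. Apply this on a grid of times of
mesh $B^{-1/3}$ that includes every tick. Between grid points the sum rises by
at most the number of votes, which exceeds $6B^{2/3}$ with probability
$e^{-\Omega(\Lambda^2)}$. The wrong SNPs contribute $O(d\Lambda^2)=o(B)$. By a
union bound, with high probability the counters of every bucket sum to at most
$(\nu+o(1))B'$ at all times.

Let $w=\lfloor\log_2\nu\rfloor$. Write the low $w$ bits of each counter in
binary and the rest in unary, followed by a stop bit. The length per counter,
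averaged over a bucket, is at most
\[
w+1+\nu2^{-w}+o(1)\le2+\log_2\nu+o(1),
\]
because $x-\log_2x\le1$ on $[1,2]$. Give each bucket a slot of this size. A
test also holds $\bm g$ on $(\min\{1,\phi+\psi\}+o(1))n$ sites, and the last
step needs $n+o(n)$ bits. The total is at most $bn+o(n)$.

\emph{Reads and time.} The total duration is
$J\tau+o(\Lambda)=(1+\epsilon+o(1))\Lambda/\theta$. This corresponds to
$(1+\epsilon+o(1))f(\eta_0)m^*$ reads, since $D/\theta=f(\eta_0)$. Each read in
a test costs polylogarithmic time, since it changes at most two slots. There
are polylogarithmically many ticks and reloads, each of nearly linear cost.
Letting $\epsilon\to0$ and $\eta_0\to\min\{\eta,1/2\}$ completes the proof.
\end{proof}

To finish the proof of Theorem~\ref{thm:low}, take $\phi=1/2$, $\psi=1/8$ and
$\lambda=\ln2$. Then $\nu=2$, and Lemma~\ref{lem:alg} applies with $b=1$. For
$0<p\le10^{-20}$ we have $a>22.6$ and $\Gamma(\ln2)=(3\delta-1)/4>0.499$. Hence
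$\eta=a\Gamma(\ln2)/(32D\ln2)>1/2$, and $\rho(p,1)=1$. If $p=0$, the decoder
itself flips each entry with a small probability $p'>0$. This multiplies $m^*$
by a factor that tends to one as $p'\to0$. \hfill$\square$

\begin{remark}
The constant $10^{-20}$ is not optimized and has no practical meaning. It shows
that $b^*(p)=1$ on an interval of error rates. The next theorem shows that this
interval cannot extend to $1/2$.
\end{remark}

\section{Erroneous Case}

We now allow any error rate. Recall the function $f$ from \eqref{eq:f}.

\begin{theorem}\label{thm:main}
One-pass haplotype assembly obeys the following bounds.
\begin{enumerate}
\item There is an absolute constant $c>0$ such that, for all $p\in[0,1/2)$ and
$b\ge1$,
\[
c\,(1+\ell/b)\le\rho(p,b)\le16+4\ell/b .
\]
\item If $p\to1/2$ and $b=b(p)\to\infty$, then
\[
\rho(p,b)=(1+o(1))\,f(b/\ell).
\]
In particular, $\rho(p,\beta\ell)\to f(\beta)$ for every fixed $\beta>0$.
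\item As $p\to1/2$,
\[
b^*(p)=(1+o(1))\log_2\frac1{1-2p}.
\]
Moreover, $b^*(p)\le4+\ell$ for every $p$, and $b^*(p)\le4$ for $p\le0.1$.
\end{enumerate}
The upper bounds are attained with $n\,\mathrm{polylog}\,n$ operations.
\end{theorem}

The function $f$ is continuous and nonincreasing, and $\eta f(\eta)$ is
nondecreasing. Thus multiplying the argument of $f$ by $1+o(1)$ multiplies its
value by $1+o(1)$. We use this in both directions of the proof.

\subsection{Necessary Condition for Recovery}

The probability of error is an average, so we may fix the random string and
assume that the decoder is deterministic. Let $\bm h^v$ be $\bm h$ with entry
$v$ reversed. Let $P_{\bm h}$ be the law of the reads given $\bm h$, and let
$P_{\bm h}^{\,t}$ be the law of $M_t$. Put
\[
K=\frac{2\delta^2}{1-\delta^2},
\]
and note that $2a^2\le2\sinh^2a=K$.

\subsubsection{Evidence Retained in Memory}
For small $\delta$, one read covering $v$ contributes about $K$ to the
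divergence between $P_{\bm h}$ and $P_{\bm h^v}$. The next lemma says that the
memory retains at most about a fraction $b/\ell$ of this evidence.

\begin{lemma}\label{lem:evidence}
For every $\epsilon>0$ there is $\delta_0>0$ with the following property. Let
$\delta\le\delta_0$ and $b\ge1$, let the decoder have $s=bn+o(n)$ bits, and let
$m_0/n\to\infty$. Then for all large $n$ and every $\bm h$,
\[
\frac1n\sum_{v=1}^n\KL\bigl(P_{\bm h}^{m_0}\,\|\,P_{\bm h^v}^{m_0}\bigr)
\le(1+\epsilon)\,\frac b\ell\,K\,\frac{2m_0}n .
\]
\end{lemma}

Fix $\bm h$. Until the end of the proof of this lemma, all expectations and
entropies are under $P_{\bm h}$. For $1\le t\le m_0$, define the centered
vector
\[
\bm\xi_t=z_t\bm 1_{e_t}-\frac{2\delta}n\bm 1\in\mathbb R^n,
\]
where $\bm 1_{e_t}$ is the indicator of the two covered sites. Put
$\bm\xi_t=\bm0$ for all other integers $t$. Put $M_t=M_0$ for $t<0$ and
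$M_t=M_{m_0}$ for $t>m_0$. We write $|\cdot|$ for the Euclidean norm. For
random vectors, $\langle\bm X,\bm Y\rangle=\E[\bm X\cdot\bm Y]$ and
$\|\bm X\|^2=\E|\bm X|^2$. We need two estimates for a block of reads, which
are proved in Appendix~\ref{app:block}.

\begin{lemma}\label{lem:block}
Let $R$ be a block of at most $L$ reads, with $\mu=2L/n\ge1$, and let $\bm S$
be the sum of their vectors $\bm\xi_t$. Let $U$ be any function of the first
$m_0$ reads, and put $\bm\Psi=\E[\bm S\mid U]$.
\begin{enumerate}
\item[(a)] For $0<\epsilon<1$,
\[
I(R;U)\ge\frac{e^{-4\epsilon}}{2\mu}
\Bigl(\|\bm\Psi\|^2-\frac{7n}{\epsilon^2}\Bigr)-2\sqrt L .
\]
\item[(b)] Let $W_v=\ln(P_{\bm h^v}(R)/P_{\bm h}(R))$. If $\delta\le1/2$ and
$\sigma:=\delta\sqrt\mu\le1$, then for an absolute constant $C$,
\[
-\E\ln\E[e^{W_v}\mid U]\le2a^2\,\E\Psi_v^2+C\sigma^3 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:evidence}]
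It suffices to prove the bound with the factor $1/(1-12\epsilon)$ for
$\epsilon<1/20$. Let $\bm S_{i,j}=\sum_{i<t\le j}\bm\xi_t$ and
$\bm\Phi_{i,j}=\E[\bm S_{i,j}\mid M_i,M_j]$. Define
\[
F(L)=\sum_{i\in\mathbb Z}\|\bm\Phi_{i,i+L}\|^2,\qquad
G(L)=\sum_{i\in\mathbb Z}H(M_{i+L}\mid M_i),\qquad
\zeta(L)=\frac{F(L)}{2m_0L}.
\]
Each read lies in $L$ windows and $\|\bm\xi_t\|^2\le2$, so $\zeta(L)\le1$. Also
$G(L)\le(m_0+L)s\ln2$. We will show that $G$ grows at nearly every scale at a
rate proportional to $\zeta$.

\emph{Two adjacent blocks.} Let $i<j<l$. Given $M_j$, the reads up to $j$ are
independent of the later reads and states. Hence
\begin{equation}\label{eq:markov}
\E[\bm S_{i,j}\mid M_i,M_j,M_l]=\bm\Phi_{i,j},\qquad
\E[\bm S_{j,l}\mid M_i,M_j,M_l]=\bm\Phi_{j,l}.
\end{equation}
These two vectors are orthogonal, because the second has mean zero given the
first $j$ reads. Their sum $\bm\Phi'$ satisfies
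$\E[\bm\Phi'\mid M_i,M_l]=\bm\Phi_{i,l}$. Therefore
\begin{equation}\label{eq:pyth}
\|\bm\Phi'-\bm\Phi_{i,l}\|^2
=\|\bm\Phi_{i,j}\|^2+\|\bm\Phi_{j,l}\|^2-\|\bm\Phi_{i,l}\|^2 .
\end{equation}
In particular $F$ is subadditive, so $\zeta(kL)\le\zeta(L)$ for every positive
integer $k$. Let $\bm\Psi_{i,j,l}=\E[\bm S_{i,j}\mid M_i,M_l]$. By
\eqref{eq:markov} and orthogonality,
\begin{equation}\label{eq:inner}
\langle\bm\Psi_{i,j,l},\bm\Phi_{i,l}\rangle
=\langle\bm\Phi_{i,j},\bm\Phi_{i,l}\rangle
=\|\bm\Phi_{i,j}\|^2-\langle\bm\Phi_{i,j},\bm\Phi'-\bm\Phi_{i,l}\rangle .
\end{equation}
If $R_{i,j}$ denotes the reads in $(i,j]$, the same independence gives
\begin{equation}\label{eq:info}
H(M_l\mid M_i)-H(M_l\mid M_j)=I(R_{i,j};M_i,M_l).
\end{equation}
In particular $G$ is nondecreasing.

\emph{One scale.} Fix an integer $k\ge e^{1/\epsilon}$. Call a length $L$
\emph{stable} if $\zeta(kL)\ge(1-\epsilon^2/k)\zeta(L)$. Suppose that $L=O(n)$
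is stable, that $\mu=2L/n\ge\ell^2$, and that $\zeta(L)\ge1/\ell$. The
nonnegative numbers
\[
\Delta_q=F(L)+F((q-1)L)-F(qL),\qquad 2\le q\le k,
\]
sum to $kF(L)-F(kL)\le\epsilon^2F(L)$. Take $j=i+L$ and $l=i+qL$ in
\eqref{eq:pyth} and \eqref{eq:inner}, sum over $i$, and apply the
Cauchy--Schwarz inequality. With $A_q=\sum_i\|\bm\Psi_{i,i+L,i+qL}\|^2$, this
gives
\[
\sqrt{A_qF(qL)}\ge F(L)-\sqrt{F(L)\Delta_q}\ge(1-\epsilon)F(L).
\]
Since $F(qL)\le qF(L)$ and $F(L)=m_0n\mu\zeta(L)$, we obtain
\[
A_q\ge(1-\epsilon)^2m_0n\mu\,\zeta(L)/q .
\]
Now sum \eqref{eq:info} over $i$ and apply Lemma~\ref{lem:block}(a) to the at
most $m_0+L$ nonempty blocks:
\[
G(qL)-G((q-1)L)\ge\frac{m_0n}2
\Bigl[(1-6\epsilon)\frac{\zeta(L)}q-\frac7{\epsilon^2\mu}-o(1)\Bigr]
\ge(1-8\epsilon)\frac{m_0n\,\zeta(L)}{2q}.
\]
The last step holds for large $n$ once $\ell\ge7k/\epsilon^3$. Since
$\sum_{q=2}^k1/q\ge\ln k-1\ge(1-\epsilon)\ln k$, we conclude that
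\begin{equation}\label{eq:scale}
G(kL)-G(L)\ge(1-9\epsilon)\,\frac{m_0n}2\,\zeta(L)\ln k .
\end{equation}

\emph{All scales.} Let $L_j=n\lceil\ell^2\rceil k^j$. Let $N$ be the largest
integer with $2L_N/n\le\delta^{-2}\ell^{-4}$, and put $\zeta_*=\zeta(L_N)$.
Then $N\ln k=2\ell\ln2-O(\ln\ell)$, with a constant that depends only on
$\epsilon$. Suppose that $\zeta_*\ge1/\ell$. The sequence $\zeta(L_j)$ is
nonincreasing and lies in $[1/\ell,1]$. So at most $(k/\epsilon^2)\ln\ell$ of
the lengths $L_0,\dots,L_{N-1}$ are unstable. For small $\delta_0$, adding
\eqref{eq:scale} over the stable lengths gives
\[
(m_0+L_N)\,s\ln2\ge G(L_N)\ge(1-10\epsilon)\,m_0n\,\zeta_*\,\ell\ln2 .
\]
For large $n$ this implies
\begin{equation}\label{eq:zeta}
\zeta_*\le\frac{b}{(1-11\epsilon)\ell}.
\end{equation}
Since $b\ge1$, this also holds when $\zeta_*<1/\ell$.

\emph{From $\zeta_*$ to divergence.} Put $L=L_N$. For some residue class of $i$
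modulo $L$, the sum of $\|\bm\Phi_{i,i+L}\|^2$ over the class is at most
$F(L)/L=2m_0\zeta_*$. This class cuts the reads into at most $m_0/L+2$ blocks.
By data processing and the chain rule,
$\KL(P_{\bm h}^{m_0}\|P_{\bm h^v}^{m_0})$ is at most the sum over these blocks
of
\[
\E\ln\frac{P_{\bm h}(M_{i+L}\mid M_i)}{P_{\bm h^v}(M_{i+L}\mid M_i)}
=-\E\ln\E[e^{W_v}\mid M_i,M_{i+L}] .
\]
Apply Lemma~\ref{lem:block}(b), where now $\sigma^2=2\delta^2L/n\le\ell^{-4}$.
Averaging over $v$ gives
\[
\frac1n\sum_v\KL\bigl(P_{\bm h}^{m_0}\|P_{\bm h^v}^{m_0}\bigr)
\le\frac{2m_0}n\bigl(2a^2\zeta_*+2C\delta^2\sigma\bigr)
\le\frac{2m_0}n\,K\,\bigl(\zeta_*+C\ell^{-2}\bigr).
\]
The lemma follows from \eqref{eq:zeta} when $\delta_0$ is small enough.
\end{proof}

\subsubsection{Change of Measure}
We now turn this limit on evidence into a limit on recovery. The difficult
event is that one SNP behaves typically during the first part of the stream and
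then begins to look reversed.

\begin{lemma}\label{lem:converse}
With $\epsilon$ and $\delta_0$ as in Lemma~\ref{lem:evidence}, for all
$\delta\le\delta_0$ and $b\ge1$,
\[
\rho(p,b)\ge(1-\delta^2)\,f\bigl((1+\epsilon)b/\ell\bigr).
\]
\end{lemma}

\begin{proof}
Put $\eta=(1+\epsilon)b/\ell$. Since $\rho\ge1$, we may assume $\eta<1/2$. Fix
$\epsilon'\in(0,1)$ and set
\[
t_0=\frac{(1-\epsilon')(1-2\eta)}{K\eta(1-\eta)^2},\qquad
t_1=\frac{1-\epsilon'}{K(1-\eta)^2},\qquad
m_j=\Bigl\lfloor\frac{t_jn\Lambda}2\Bigr\rfloor\quad(j=0,1).
\]
Because $D\ge\delta^2/2$,
\[
\frac{m_0+m_1}{m^*}\to D(t_0+t_1)=(1-\epsilon')\frac{4D}Kf(\eta)
\ge(1-\epsilon')(1-\delta^2)f(\eta).
\]
It therefore suffices to show that $\Pe\not\to0$ with $m_0+m_1$ reads.

Define a law $Q_{\bm h,v}$ on $M_{m_0}$ and the last $m_1$ reads. It agrees
with $P_{\bm h}$, except that those of the last $m_1$ reads that cover $v$ have
$\E z_t=x:=-(1-2\eta)\delta$. Here $z_t$ is always defined relative to $\bm h$.
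Let $\mathsf d(x\|x')$ be the divergence between signs with means $x$ and $x'$.
Its second derivative in $x$ is $1/(1-x^2)$. So Taylor's theorem gives
$\mathsf d(x\|x')\le(x-x')^2/(2(1-\delta^2))$ for $x,x'\in[-\delta,\delta]$,
and hence
\[
\mathsf d(x\|\delta)\le K(1-\eta)^2,\qquad \mathsf d(x\|-\delta)\le K\eta^2 .
\]

We first show that $n^{-1}\sum_vQ_{\bm h,v}$ is within $o(1)$ of $P_{\bm h}$ in
total variation, uniformly in $\bm h$. The likelihood ratio of $Q_{\bm h,v}$ to
$P_{\bm h}$ is
\[
\mathcal L_v=\prod_{t>m_0:\,v\in e_t}\frac{1+xz_t}{1+\delta z_t}.
\]
Under $Q_{\bm h,v}$, its logarithm has mean at most
$t_1K(1-\eta)^2\Lambda=(1-\epsilon')\Lambda$ and variance $O(\Lambda)$. Let
$\mathcal L_v'=\mathcal L_v1\{\mathcal L_v\le n^{1-\epsilon'/2}\}$. Under
$P_{\bm h}$ we then have $\E\mathcal L_v'=1-o(1)$ and
$\E(\mathcal L_v')^2\le n^{1-\epsilon'/2}$. For $u\ne v$, only reads on the
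pair $\{u,v\}$ enter both products, so
\[
\E\mathcal L_u'\mathcal L_v'\le\E\mathcal L_u\mathcal L_v
=(1+O(n^{-2}))^{m_1}=1+o(1).
\]
Thus $n^{-1}\sum_v\mathcal L_v'\to1$ in $L^2$. Since
$\E(\mathcal L_v-\mathcal L_v')=o(1)$, we get $n^{-1}\sum_v\mathcal L_v\to1$ in
$L^1$, which proves the claim.

Now choose $\bm h$ and $v$ uniformly, and consider the event
$\{\hat{\bm h}=\pm\bm h\}$. By the claim, its probability under $Q_{\bm h,v}$
is at least $1-\Pe-o(1)$. Its probability under $P_{\bm h^v}$ is
\[
\E_{\bm h}\,\frac1n\sum_vP_{\bm h}\{\hat{\bm h}=\pm\bm h^v\}\le\frac1n ,
\]
because the events in the sum are disjoint. By data processing,
\[
\E_{\bm h,v}\KL(Q_{\bm h,v}\|P_{\bm h^v})\ge(1-\Pe-o(1))\Lambda-\ln2 ,
\]
where both laws are on $M_{m_0}$ and the last $m_1$ reads. These two components
are independent under both laws. Lemma~\ref{lem:evidence} therefore bounds the
same quantity from above by
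\[
(\eta Kt_0+\eta^2Kt_1)\Lambda=(1-\epsilon')\Lambda .
\]
Hence $\Pe\ge\epsilon'-o(1)$.
\end{proof}

The lower bound in part~2 of Theorem~\ref{thm:main} follows, since $\epsilon$
is arbitrary. For part~3, fix $\beta<1/2$ and choose $\epsilon$ with
$(1+\epsilon)\beta<1/2$. Then $\rho(p,\beta\ell)>1$ for all small $\delta$, so
$b^*(p)\ge(1/2-o(1))\ell$. For part~1, take $\epsilon=1$ and $\delta_0\le1/2$.
Since $f(\eta)\ge1/(4\eta)$, we get $\rho\ge3\ell/(32b)$ when
$\delta\le\delta_0$. When $\delta>\delta_0$, the ratio $\ell/b$ is bounded by
an absolute constant. Together with $\rho\ge1$, these give
$\rho\ge c(1+\ell/b)$.

\subsection{Sufficient Condition for Recovery}

For $p=0$ the upper bounds follow from Theorem~\ref{thm:low}. For $p>0$ we
apply Lemma~\ref{lem:alg} with three choices of parameters. We use $a\ge\delta$
and $\nu\le1+1/\lambda$. An irrational value of $\psi$ is approximated from
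below by rationals.

\emph{Testing every SNP.} Take $\lambda=a$ and $\phi=\psi=1$. Then $\eta=1/2$,
so $\rho=1$ with $3+\log_2\nu$ bits per SNP. Since $\nu\le2/\delta$, this is at
most $4+\ell$. If $p\le0.1$, then $e^{-a}=\sqrt{(1-\delta)/(1+\delta)}<1/2$ and
$\nu<2$, so four bits are enough.

\emph{Any memory $b\ge1$.} Take $\lambda=a$, $\phi=1/2$ and
$\psi=\min\{1,b/(2(4+\ell))\}$. The memory condition holds because
$1/2+\psi(4+\ell)\le b$. Here $\eta=\psi/4$, so
\[
\rho\le f(\psi/4)\le2/\psi\le16+4\ell/b .
\]

\emph{High noise.} Fix $\epsilon\in(0,1/2)$, and take $\lambda=2a\epsilon$ and
$\phi=1$. Then $\nu\le1/(\epsilon\delta)$, and \eqref{eq:Gamma} gives
$\eta\ge(1-\epsilon)\psi$. Choosing the largest admissible $\psi$, we obtain
for every $b>1$ that
\[
\rho(p,b)\le f\Bigl((1-\epsilon)
\min\Bigl\{1,\frac{b-1}{\ell+2+\log_2(1/\epsilon)}\Bigr\}\Bigr).
\]
Letting $b,\ell\to\infty$ and then $\epsilon\to0$ proves the upper bound in
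part~2. If $b=\beta\ell$ with $\beta>1/2$, the argument of $f$ exceeds $1/2$
for small $\epsilon$ and large $\ell$, so $\rho=1$ exactly. Hence
$b^*(p)\le(1/2+o(1))\ell$. Since $\ell/2=\log_2\frac1{1-2p}$,
Theorem~\ref{thm:main} is proved. \hfill$\square$

\begin{remark}
For a fixed error rate between the two extremes, Theorem~\ref{thm:main}
determines $\rho(p,b)$ exactly when $b\ge4+\ell$, and otherwise in general only
up to an absolute constant factor. We do not know the exact value of $b^*(p)$
there. The terms that vanish with $n$ decay like small powers of $1/\ln n$, so
the theorems make no claim about performance at the length of a real
chromosome.
\end{remark}

\section{Conclusion}

We have given necessary and sufficient numbers of reads for haplotype assembly
in one pass, when reads cover uniformly random pairs of sites and errors are
independent. Without errors, the optimal number of reads can be combined with
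$n+o(n)$ bits of memory. With errors, $b\ge1$ bits per SNP multiply the number
of reads by $\Theta(1+\ell/b)$. In the high-noise limit, with $b\to\infty$, the
exact factor is $f(b/\ell)$. The exact curve at a fixed error rate remains
open, as does the corresponding tradeoff for reads with short inserts.

\appendices

\section{Proof of Lemma~\ref{lem:draft}}\label{app:draft}

Constants in this appendix may depend on $p$. Put $t=\Lambda^{0.9}$ and
$r=\lfloor t/10\rfloor$. Fix disjoint sets of SNPs with sizes
\[
|\mathcal U_0|=N=\lceil n\Lambda^{-3}\rceil,\quad
|\mathcal U_1|=|\mathcal U_2|=\lfloor n/3\rfloor,\quad
|\mathcal A_0|=|\mathcal A_1|=\lceil n\Lambda^{-0.1}\rceil .
\]
Each step below uses fresh reads and is analyzed conditionally on the earlier
steps. Reads inside a small fixed set are too rare to be useful, so we first
form groups that are linked more often. This is related to the indirect edges
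of~\cite{YLP}.

\emph{Growing groups.} For $i\in\mathcal U_0$, let $\mathcal C_i^0=\{i\}$ with
label $+1$. For $j=1,2$, run for time $t$ as follows. Suppose a read with value
$y$ joins $u\in\mathcal C_i^{j-1}$ to a still unused $w\in\mathcal U_j$, and
$|\mathcal C_i^j|<r^j$. Then add $w$ to $\mathcal C_i^j$ with label $g_w=yg_u$.
At the end of step $j$, discard the groups that have not reached size $r^j$.

At least $n/4$ sites of $\mathcal U_j$ are always unused, so an unfinished
group gains members at rate at least $r^{j-1}/4$. Since
$tr^{j-1}/4\ge2.5\,r^j$, it is completed with probability $1-o(1)$. Given the
past and the new member $w$, the parent $u$ is uniform in $\mathcal C_i^{j-1}$
and the noise is fresh. The products $g_wh_w$ therefore form an initial segment
of an i.i.d.\ sequence, whose mean is $\delta$ times the overlap of
$\mathcal C_i^{j-1}$. By Chebyshev's inequality, the overlap of
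$\mathcal C_i^j$ is within $\delta^2/4$ of this mean with probability $1-o(1)$.

Let $\beta_i$ be the overlap of $\mathcal C_i^2$. It follows that, with high
probability, all but $o(N)$ of the groups are completed and have
$|\beta_i|\ge\delta^2/2$. Choose two disjoint families of
$N'=\lfloor N/3\rfloor$ completed groups. At least half of the groups in each
family satisfy this inequality.

\emph{Aligning the groups.} Give each group $i$ of the first family a random
sign $s_i$. Their union $\mathcal W$, with labels $s_ig_u$, has overlap
$q=\sum_is_i\beta_i/N'$. Run for time $\Lambda^{-0.2}$. For each group $j$ of
the other family, add up $ys_ig_ug_w$ over all reads joining a site
$u\in\mathcal W$, in group $i$, to a site $w$ of group $j$. These sums are
independent, with laws $\Sk(\mu,\delta q\beta_j)$, where
\[
\mu=\Lambda^{-0.2}r^4N'/n=\Theta(\Lambda^{0.4}).
\]
Let $s_j$ be the sign of the sum, with ties broken at random. Exchange the
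roles of the families and repeat, for $\lceil\Lambda\rceil$ iterations in all.

For $X\sim\Sk(\mu,x)$ with $0\le x<1$, we have
$\Pr\{X=l\}/\Pr\{X=-l\}=e^{2l\operatorname{artanh}x}$. Also $X$ is the
difference of two independent Poisson variables, one with mean at least
$\mu/2$, so its atoms have mass $O(\mu^{-1/2})$. Hence, for large $\mu$,
\[
\E\operatorname{sgn}X=\E\tanh(|X|\operatorname{artanh}x)
\ge\tfrac12\tanh(\mu^{1/4}x)\ge\tfrac14\min\{\mu^{1/4}x,1\}.
\]
The left side is an odd function of $x$. So every group contributes to the
expected new overlap $\E q'$ with the sign of $q$, and
\[
|\E q'|\ge2\min\{\omega|q|,q_*\},\qquad \operatorname{Var}q'\le1/N',
\]
where $\omega=\mu^{1/4}\delta^5/64\to\infty$ and $q_*=\delta^2/32$.

Put $l_i=\min\{\omega^{i-1/2}/\sqrt{N'},q_*\}$. The initial overlap times
$\sqrt{N'}$ has variance at least $\delta^4/8$. By the central limit theorem,
the initial overlap has absolute value at least $l_0$ with probability
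$1-o(1)$. If $|q|\ge l_i$, then $|\E q'|\ge2l_{i+1}$, and Chebyshev's
inequality gives
\[
\Pr\{|q'|<l_{i+1}\}\le\omega^{-(2i+1)}+1/(N'q_*^2).
\]
These bounds sum to $o(1)$ over the iterations, and
$l_{\lceil\Lambda\rceil}=q_*$. We end with a labeled set $\mathcal W$ of size
$\Theta(n\Lambda^{-1.2})$ whose overlap is at least $q_*$ in absolute value.
Replace $\bm h$ by $-\bm h$ if necessary to make this overlap positive.

\emph{Passing to a fixed set.} Run for time $t$. Label each site of
$\mathcal A_1$ by its last vote from $\mathcal W$, or at random if it has none.
A site has a vote with probability $\Theta(\Lambda^{-0.3})$, independently of
the others. So $\mathcal A_1$ has overlap $\Omega(\Lambda^{-0.3})$ with high
probability. Run again for time $t$, and label each site of $\mathcal A_0$ by
the majority of its votes from $\mathcal A_1$. In \eqref{eq:mgf} we now have
$\mu x^2=\Omega(\Lambda^{0.2})$. Hence $\mathcal A_0$ has overlap at least
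$1/2$ with high probability.

This ends the initial phase, which has duration $O(\Lambda^{0.9})$. The groups
and their sums occupy $O(Nr^2\Lambda)=O(n\Lambda^{-0.2})$ bits. The labels and
vote counts on $\mathcal A_0\cup\mathcal A_1$ occupy
$O(n\Lambda^{-0.1}\ln\Lambda)$ bits. Only the labels of $\mathcal A_0$ are
kept.

\emph{Producing a draft.} Divide the buckets into $O(\Lambda^{0.1})$ batches of
$O(n\Lambda^{-0.1})$ SNPs. For each batch in turn, run for time
$\Lambda^{0.2}$ and emit for each SNP the majority of its votes from
$\mathcal A_0$. The counts occupy $O(n\Lambda^{-0.1}\ln\Lambda)=o(n)$ bits.
After one bucket is removed, $\mathcal A_0$ still has overlap at least $1/3$.
By \eqref{eq:mgf}, each SNP is mislabeled with probability at most
$\pi=e^{-\Omega(\Lambda^{0.1})}$, independently within a bucket. A bucket
contains $d$ errors with probability at most
$(2B\pi)^d\le e^{-d}\le n^{-3}$. A union bound over the buckets shows that the
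output is a draft with probability at least $1-n^{-2}$. With the groups kept in
a balanced search tree, all steps take $n\,\mathrm{polylog}\,n$ operations.
\hfill$\square$

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}

\emph{Part (a).} Suppose $\bm x\in\mathbb R^n$ has coordinate sum zero and
$\max_v|x_v|\le2\epsilon$. For a read on $\{v,w\}$, we have
$\bm x\cdot\bm\xi_t=z_t(x_v+x_w)$. This variable is centered, is bounded by
$4\epsilon$, and has second moment at most $2|\bm x|^2/n$. Therefore
\[
\ln\E e^{\bm x\cdot\bm S}\le\tfrac12e^{4\epsilon}\mu|\bm x|^2 .
\]
Let $\widetilde\Psi_v=\Psi_v1\{|\Psi_v|\le\epsilon\mu\}$. Given $U$, let
$\bm x$ be the vector $e^{-4\epsilon}\widetilde{\bm\Psi}/\mu$ with its average
coordinate subtracted from every coordinate. This average has absolute value at
most $\epsilon$, and subtracting it does not increase the norm. The
Donsker--Varadhan inequality gives
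\[
\KL(P_{R|U}\|P_R)\ge\bm x\cdot\bm\Psi-\tfrac12e^{4\epsilon}\mu|\bm x|^2
\ge\frac{e^{-4\epsilon}}{2\mu}|\widetilde{\bm\Psi}|^2
-\Bigl|\sum_v\Psi_v\Bigr| .
\]
We have $\E|\sum_v\Psi_v|\le\E|\sum_vS_v|\le2\sqrt L$. Each $S_v$ is a sum of
independent centered terms bounded by $2$, with total variance at most $\mu$.
So $\E S_v^4\le3\mu^2+4\mu\le7\mu^2$, and by Jensen's inequality
\[
\E(\Psi_v^2-\widetilde\Psi_v^2)\le\frac{\E\Psi_v^4}{(\epsilon\mu)^2}
\le\frac7{\epsilon^2}.
\]
Averaging over $U$ proves (a).

\emph{Part (b).} Write $W=W_v=-2a\sum z_t$, where the sum is over the reads of
the block that cover $v$. Let $V=e^W-1-W\ge0$, and let a bar denote conditional
expectation given $U$. Put $\mathcal L=\E[e^W\mid U]$. By Jensen's inequality,
\[
\overline W\le\ln\mathcal L\le\mathcal L-1=\overline W+\overline V .
\]
The function $x-1-\ln x$ is at most $(x-1)^2/2$ for $x\ge1$, and at most
$(\ln x)^2/2$ for $x\le1$. Since $\E\mathcal L=1$, it follows that
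\begin{equation}\label{eq:quad}
-\E\ln\mathcal L=\E[\mathcal L-1-\ln\mathcal L]
\le\tfrac12\E(|\overline W|+\overline V)^2 .
\end{equation}
As $\delta\le1/2$, we have $a\le1.1\,\delta$. With
$\lambda=6a/\sigma\le7/\sqrt\mu$,
\[
\E e^{\pm3W/\sigma}\le\exp\{\mu(\cosh\lambda-1+\delta\sinh\lambda)\}=O(1).
\]
Also $V\le W^2e^{|W|}/2$, so $V^2\le6\sigma^4e^{3|W|/\sigma}$ and
$\E\overline V^2\le\E V^2=O(\sigma^4)$. Finally,
\[
|\overline W|\le2a|\Psi_v|+2a\delta\mu=2a|\Psi_v|+O(\sigma^2),\qquad
a^2\E\Psi_v^2\le a^2\mu=O(\sigma^2).
\]
All these constants are absolute. Substituting in \eqref{eq:quad} and using the
triangle inequality in $L^2$ proves (b). \hfill$\square$

\begin{thebibliography}{99}
\bibitem{SVV} H.~Si, H.~Vikalo, and S.~Vishwanath, ``Haplotype assembly: An
information theoretic view,'' arXiv:1404.0097, 2014.
\bibitem{ABBS} E.~Abbe, A.~S. Bandeira, A.~Bracher, and A.~Singer, ``Decoding
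binary node labels from censored edge measurements: Phase transition and
efficient recovery,'' arXiv:1404.4749, 2014.
\bibitem{HWX} B.~Hajek, Y.~Wu, and J.~Xu, ``Achieving exact cluster recovery
threshold via semidefinite programming: Extensions,'' arXiv:1502.07738, 2015.
\bibitem{KST} G.~M. Kamath, E.~\c{S}a\c{s}o\u{g}lu, and D.~Tse, ``Optimal
haplotype assembly from high-throughput mate-pair reads,'' arXiv:1502.01975,
2015.
\bibitem{CKST} Y.~Chen, G.~Kamath, C.~Suh, and D.~Tse, ``Community recovery in
graphs with locality,'' arXiv:1602.03828, 2016.
\bibitem{BOS} T.~Berg, O.~Ordentlich, and O.~Shayevitz, ``Statistical inference
with limited memory: A survey,'' arXiv:2312.15225.
\bibitem{YLP} S.-Y. Yun, M.~Lelarge, and A.~Prouti\`ere, ``Streaming, memory
limited algorithms for community detection,'' arXiv:1411.1279, 2014.
\bibitem{BGW} M.~Braverman, S.~Garg, and D.~P. Woodruff, ``The coin problem
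with applications to data streams,'' in \emph{Proc. IEEE FOCS}, 2020.
\bibitem{Page} E.~S. Page, ``Continuous inspection schemes,''
\emph{Biometrika}, vol.~41, 1954.
\bibitem{Wyner} A.~D. Wyner, ``Recent results in the Shannon theory,''
\emph{IEEE Trans. Inf. Theory}, vol.~20, 1974.
\bibitem{Golomb} S.~W. Golomb, ``Run-length encodings,'' \emph{IEEE Trans. Inf.
Theory}, vol.~12, 1966.
\bibitem{MS} F.~J. MacWilliams and N.~J.~A. Sloane, \emph{The Theory of
Error-Correcting Codes}. North-Holland, 1977.
\end{thebibliography}
\end{document}
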